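\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\mathrm{hs}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{\arabic{enumi})}
\DeclareMathOperator{\I}{I}

\begin{document}

\title{Restoring strong stability of linear delay-difference equations in $L^p$ by small vibrations of the delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exponentially stable equation $x(t)=\sum_k A_kx(t-\tau_k)$ that violates the Hale--Silkowski Criterion is destabilized by arbitrarily small errors in its delays. This paper determines when this can be prevented by making the delays vibrate. We ask for periodic vibrations of arbitrarily small $C^1$ norm under which the equation is exponentially stable in $L^p$, with constants independent of the vibration, for all small enough constant or sinusoidal errors in the delays. We prove that such vibrations exist if and only if the equation is exponentially stable and the $q$-radius of its matrices is less than one, where $q=\min(p,p/(p-1))$. For $p=2$, the latter condition is $\rho(\sum_k A_k\otimes A_k)<1$. For scalar equations it is $\sum_k|A_k|^q<1$, which has Melvin's condition as the endpoint $p=\infty$. We deduce that, for $1<p<\infty$, every exponentially stable equation defined by an atomless matrix-valued measure, whatever its total variation, has arbitrarily fine discretizations that can be made robust in this way. The construction of the vibrations is probabilistic.
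\end{abstract}

\section{Introduction}

Linear delay-difference equations describe one-dimensional hyperbolic systems, the high-frequency behavior of neutral systems, and the internal dynamics of predictor-based controllers. Their general form is
\begin{equation}\label{sys:measure}
x(t)=\int_{-1}^0\diff\mu(\theta)\,x(t+\theta),
\end{equation}
where $x(t)\in\R^n$ and $\mu$ is a finite matrix-valued Borel measure. With finitely many pointwise delays $\tau_k\in(0,1]$ and real $n\times n$ matrices $A_k$, one obtains
\begin{equation}\label{sys}
x(t)=\sum_{k=1}^NA_kx(t-\tau_k).
\end{equation}

The stability of these equations is fragile. The Hale--Silkowski Criterion \cite{AH,HVL,Silkowski}, recalled in Theorem~\ref{thm:HS}, shows that \eqref{sys} withstands all small constant errors in its delays only if it is stable for all delays. For $n=1$ this means $\sum_k|A_k|<1$, as found by Melvin \cite{Melvin}. Gon\c{c}alves Netto, Chitour, and Mazanti \cite{GCM} perturbed \eqref{sys:measure} by replacing $x(t+\theta)$ with $x(t+\varphi(\theta))$, and proved that a scalar equation withstands such perturbations exactly when $\mu$ has total variation less than one. They studied the matrix case in \cite{CGM}. A consequence is that, when a stable scalar equation has total variation larger than one, all its fine enough discretizations are unstable or fragile. The usual remedy is a low-pass filter \cite{MBA,MM}, which turns the equation into a differential one.

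These results concern constant delays. Small time variations of the delays are generally regarded as a further disturbance. Sufficient conditions for tolerating them are given in \cite{BP,DDLA}, the case of one delay is studied in \cite{MaMe}, and Coron and Nguyen \cite{CN} showed that they can destroy stability in the supremum norm, by separating paths whose contributions would otherwise cancel. In the spirit of vibrational control \cite{Meerkov}, Michiels, Van Assche, and Niculescu \cite{MVN} used a \emph{fast} modulation of a delay to stabilize retarded equations, through averaging.

We show here that fragility can be removed by modulations whose amplitude and rate are \emph{both} arbitrarily small, and we find the exact condition for this. Consider
\begin{equation}\label{sys:tv}
x(t)=\sum_{k=1}^NA_kx\bigl(t-\tau_k-\delta_k(t)\bigr),
\end{equation}
where $\delta$ is the sum of a periodic vibration, which we choose, and of an unknown constant or sinusoidal error, whose allowed size depends on the vibration. We call \eqref{sys} \emph{vibrationally strongly stable} in $L^p$ if arbitrarily small vibrations make \eqref{sys:tv} exponentially stable in $L^p$ for all such errors, with uniform constants. Our main result, Theorem~\ref{thm:main}, characterizes this property for every $n$ and every $p\in[1,\infty]$. In $L^2$, it holds if and only if \eqref{sys} is exponentially stable and
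\[
\rho\Bigl(\sum_{k=1}^NA_k\otimes A_k\Bigr)<1.
\]
For stable scalar equations, Melvin's condition is thus replaced by $\sum_kA_k^2<1$. Such a sum tends to zero when an atomless measure is discretized. This leads to Theorem~\ref{thm:distributed}: for atomless $\mu$ and $1<p<\infty$, exponential stability alone guarantees the existence of arbitrarily fine, vibrationally strongly stable discretizations.

The mechanism is noncommutativity. With constant delays, the maps $t\mapsto t-\tau_k$ commute, and a small error lets the paths of the equation interfere constructively at some high frequency. Suitable vibrations make these maps behave like free generators, and the paths then add up in square mean. The closest earlier results in this respect are the restricted spectral gap theorems of Bourgain and Yehudayoff \cite{BY} and of Boutonnet, Ioana, and Salehi Golsefidy \cite{BISG}. They concern averages over well-chosen finite sets of algebraic elements of a Lie group, whereas we need prescribed weights, the exact threshold, and uniformity over a continuum of errors. We do not use these theorems, but we borrow their plan of combining a nonconcentration estimate with a mixing inequality, which goes back to \cite{BG,SX}.

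Section~\ref{sec:wp} describes the solutions of \eqref{sys:tv}. Section~\ref{sec:strong} states the two theorems and proves them from a high-frequency estimate, which is established in Section~\ref{sec:hf}. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} discusses the limits of the results.

\paragraph*{Notation.} Vectors carry the Euclidean norm and matrices the induced norm, and $\rho$ is the spectral radius. We write $L^p=L^p(\R;\mathbb C^n)$, $p'$ for the conjugate exponent, $\|\cdot\|_p$ for norms of functions and operators on $L^p$, and $\|\cdot\|_{\hs}$ for the Hilbert--Schmidt norm on $L^2$. For $D\subset\R$, $|D|$ is its Lebesgue measure and $\one_D$ is its indicator function, or multiplication by it. For $\delta\colon\R\to\R^N$, $\|\delta\|_{C^1}$ is the supremum of all $|\delta_k(t)|$ and $|\delta_k'(t)|$.

\section{Well-posedness}\label{sec:wp}

Let $\tau_*=\min_k\tau_k$ and fix $\epsilon_0\in(0,\tau_*/2]$. We say that $\delta\in C^1(\R;\R^N)$ is \emph{admissible} if $\|\delta\|_{C^1}\le\epsilon_0$. The maps $g_k(t)=t-\tau_k-\delta_k(t)$ are then increasing diffeomorphisms of $\R$, and
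\begin{equation}\label{eq:g}
\tau_*/2\le t-g_k(t)\le3/2,\qquad 1/2\le(g_k^{\pm1})'\le2.
\end{equation}
A \emph{word} is a finite, possibly empty, sequence $w=k_1\cdots k_l$ in $\{1,\dots,N\}$. We set $|w|=l$ and
\[
\tau_w=\tau_{k_1}+\dots+\tau_{k_l},\quad A_w=A_{k_1}\cdots A_{k_l},\quad g_w=g_{k_l}\circ\dots\circ g_{k_1},\quad U_wf=f\circ g_w.
\]
The \emph{state} of a solution $x$ at time $a$ is $\one_{I_a}x\in L^p$, where $I_a=(a-2,a]$. The equation is required to hold almost everywhere.

\begin{proposition}\label{prop:wp}
Let $\delta$ be admissible, $p\in[1,\infty]$, and $f\in L^p$. Then \eqref{sys:tv} has a unique solution for $t>a$ with state $\one_{I_a}f$ at time $a$. Its state at time $b\ge a$ is $T(b,a)f$, where
\begin{equation}\label{eq:T}
T(b,a)=\sum_wA_w\one_{D_w}U_w
\end{equation}
and $D_w=D_w(b,a)$ is the interval of those $t\in I_b$ such that $g_w(t)\in I_a$ and $g_{w'}(t)>a$ for all proper prefixes $w'$ of $w$. Moreover:
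\begin{enumerate}
\item Only words with $\frac23(b-a-2)\le|w|\le1+2(b-a)/\tau_*$ contribute, and each term depends only on $\delta|_{[a,b]}$.
\item We have $T(b,a)=T(b,a')T(a',a)$ for $a'\in[a,b]$, and $\|T(b,a)\|_p\le C^{1+b-a}$ with $C$ depending only on $A$ and $\tau$.
\item If $p<\infty$, then $T(b,a)$ is a strongly continuous function of $\delta$ for the $C^1$ norm. So is its adjoint if $1<p<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Substitute \eqref{sys:tv} into itself until all arguments lie in $I_a$. By \eqref{eq:g}, this terminates and gives existence, uniqueness, \eqref{eq:T}, 1), and 2). The adjoint of $\one_{D_w}U_w$ is $(g_w^{-1})'\one_{g_w(D_w)}U_w^{-1}$. Hence 3) is clear on continuous compactly supported functions, and it follows in general by density.
\end{proof}

\section{Strong stability}\label{sec:strong}

We say that \eqref{sys:tv} is \emph{exponentially stable in $L^p$}, with constants $K,\gamma>0$, if
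\begin{equation}\label{eq:ES}
\|T(b,a)\|_p\le Ke^{-\gamma(b-a)}\quad\text{for all }b\ge a.
\end{equation}
For \eqref{sys:measure} and \eqref{sys}, exponential stability without further qualification refers to continuous solutions and the supremum norm. For \eqref{sys}, it is known to be equivalent to exponential stability in any one of the spaces $L^p$, and also to the roots of $\det(\I-\sum_kA_ke^{-s\tau_k})$ lying in a half-plane $\Re s\le-\gamma<0$; see \cite{BFLP,CMS,Henry} and \cite[Chapter~9]{HVL}.

\subsection{Hale--Silkowski Criterion}

We recall the classical result for comparison.

\begin{theorem}[\cite{AH,HVL,Silkowski}]\label{thm:HS}
Equation \eqref{sys} is exponentially stable for all constant delays near $\tau$ if and only if it is so for all positive delays, and if and only if
\[
\max_{|z_1|=\dots=|z_N|=1}\rho\Bigl(\sum_{k=1}^Nz_kA_k\Bigr)<1.
\]
\end{theorem}

\subsection{Vibrational strong stability}

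The errors of size $\eta$ are the elements of
\[
\mathcal E_\eta=\bigl\{t\mapsto c\cos(\omega t+\phi):c\in[-\eta,\eta]^N,\ \omega\in[0,1],\ \phi\in[0,2\pi]\bigr\}.
\]
This set is invariant under time translations and contains the constant errors of size $\eta$.

\begin{definition}\label{def:vss}
Equation \eqref{sys} is \emph{vibrationally strongly stable in $L^p$} if there are $K,\gamma>0$ with the following property. For every small $\epsilon>0$, there are a periodic $v\in C^1(\R;\R^N)$ with $\|v\|_{C^1}\le\epsilon$ and $\eta\in(0,\epsilon]$ such that \eqref{eq:ES} holds for $\delta=v+\zeta$, for every $\zeta\in\mathcal E_\eta$.
\end{definition}

For $q\ge1$, we use the $q$-radius of the matrices (see \cite{Protasov}), normalized as
\[
\rho_q(A)=\lim_{l\to\infty}\Bigl(\sum_{|w|=l}\|A_w\|^q\Bigr)^{1/l}.
\]
By submultiplicativity, the limit exists and is an infimum. If $n=1$, then $\rho_q(A)=\sum_k|A_k|^q$. For every $n$, we have $\rho_2(A)=\rho(\sum_kA_k\otimes A_k)$, because $\sum_{|w|=l}A_wA_w^{\mathsf T}$ is the image of $\I$ under the $l$-th iterate of the positive map $Y\mapsto\sum_kA_kYA_k^{\mathsf T}$.

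\subsection{Criterion for vibrational strong stability}

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$ and $q=\min(p,p')$. The following statements are equivalent.
\begin{enumerate}
\item Equation \eqref{sys} is exponentially stable and $\rho_q(A)<1$.
\item Equation \eqref{sys} is vibrationally strongly stable in $L^p$.
\end{enumerate}
When they hold, the period of $v$ can be chosen independent of $\epsilon$. If $n=1$, the equivalence remains true when only constant errors are allowed in Definition~\ref{def:vss}.
\end{theorem}

The vibrations come from a random series. Fix a smooth $\psi\colon\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac34,\frac34]$. For each \emph{level} $r\ge1$, let $\ell_r=2^{-r-3}\tau_*$ and $\sigma_r=\ell_r/r^2$, and define
\[
W_k(t)=\sum_{r\ge1}\sum_{\nu\in\mathbb Z}\sigma_rX_{k,r,\nu}\,\psi(t/\ell_r-\nu),\qquad1\le k\le N,
\]
where the $X_{k,r,\nu}$ are independent and uniform on $[-1,1]$. We call $\psi(\cdot/\ell_r-\nu)$ the \emph{bump} of $X_{k,r,\nu}$. Uniformly over all realizations, $W$ is bounded in $C^1$ and
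\begin{equation}\label{eq:modulus}
|W'(t)-W'(s)|\le C\sum_{r\ge1}\frac{\min(1,2^r|t-s|)}{r^2}\le\frac{C'}{\log(2+1/|t-s|)}.
\end{equation}
When $\rho_q(A)<1$, we decrease $\epsilon_0$ so that $\rho_q(A)<(1-\epsilon_0)^2$. An \emph{envelope} is a smooth $\chi\colon\R\to[0,\infty)$, constant near $\pm\infty$, with $\|\chi\|_{C^1}<\epsilon_1$. Here $\epsilon_1\le1$ is fixed so small that $\chi W+\zeta$ is always admissible for $\zeta\in\mathcal E_{\epsilon_1}$. The next estimate is proved in Section~\ref{sec:hf}.

\begin{proposition}\label{prop:hf}
Let $1<p<\infty$, $q=\min(p,p')$, and $\rho_q(A)<1$. There are $K_*,\gamma_*>0$, depending only on $A$, $\tau$, and $p$, such that the following holds. If an envelope $\chi$ is positive on $[a,b]$, then almost surely there is a compact operator $S$ on $L^p$ such that
\[
\|T(b,a)(\I-S)\|_p\le K_*e^{-\gamma_*(b-a)}
\]
for $\delta=\chi W+\zeta$, simultaneously for all $\zeta\in\mathcal E_{\epsilon_1}$.
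\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{1) implies 2).} If $p\in\{1,\infty\}$, then $q=1$. Since $\|U_w\|_p\le(1-\epsilon_0)^{-|w|}$, Proposition~\ref{prop:wp} gives \eqref{eq:ES} uniformly over all admissible $\delta$, and we take $v=0$.

Let $1<p<\infty$. The stability of \eqref{sys} controls low frequencies and Proposition~\ref{prop:hf} controls high ones. To bridge the two, we switch the vibration on in successive time intervals with rapidly decreasing amplitudes. Take $\gamma\in(0,\gamma_*]$ such that \eqref{eq:ES} holds for $\delta=0$. In this part of the proof, constants $C$ depend only on $A$, $\tau$, and $p$.

Let $L\ge2$ be an integer. Fix a smooth $\chi_*\ge0$ that is positive exactly on $(0,2)$, and put
\[
\chi_i(t)=\sum_{l=1}^ih_l\,\chi_*(t-l+1),\qquad0\le i\le L.
\]
The $h_l$ are positive rationals, so small that each $\chi_i$ is an envelope and $\|\chi_iW\|_{C^1}\le\epsilon$. There are countably many such envelopes. We may therefore fix a realization of $W$ for which the conclusion of Proposition~\ref{prop:hf} holds for every possible $\chi_i$, $i\ge2$, on $[1,i]$.

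Let $T_i$ correspond to $\delta=\chi_iW$. The envelopes $\chi_i$ and $\chi_{i+1}$ agree before time $i$ and vanish after time $i+2$. Hence, for $0\le i<L$,
\begin{equation}\label{eq:telescope}
T_{i+1}(L+1,0)-T_i(L+1,0)=T_0(L+1,i+2)\bigl[T_{i+1}(i+2,i)-T_i(i+2,i)\bigr]T_i(i,0).
\end{equation}
Suppose that $h_1,\dots,h_i$ have been chosen. Then $T_i(i,0)$ is the sum of a compact operator and an operator of norm at most $Ce^{-\gamma i}$. This is trivial for $i\le1$, and follows from Proposition~\ref{prop:hf} on $[1,i]$ otherwise. The bracket has norm at most $C$ and tends strongly to $0$ as $h_{i+1}\to0$, so its product with the compact operator tends to $0$ in norm. We can thus choose $h_{i+1}$ so that \eqref{eq:telescope} has norm at most $Ce^{-\gamma L}$. Summing over $i$ gives
\[
\|T_L(L+1,0)\|_p\le C(L+1)e^{-\gamma L}.
\]

Now let $T^\zeta$ correspond to $\chi_LW+\zeta$, and let $S$ be given by Proposition~\ref{prop:hf} for $\chi_L$ on $[1,L]$. For all $\zeta\in\mathcal E_{\epsilon_1}$,
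\[
\|T^\zeta(L+1,0)-T^\zeta(L+1,1)\,S\,T^\zeta(1,0)\|_p\le Ce^{-\gamma L}.
\]
Since $S$ is compact, Proposition~\ref{prop:wp} shows that $T^\zeta(L+1,1)ST^\zeta(1,0)$ is norm continuous at $\zeta=0$. So, for some $\eta>0$ and all $\zeta\in\mathcal E_\eta$,
\begin{equation}\label{eq:period}
\|T^\zeta(L+1,0)\|_p\le C(L+2)e^{-\gamma L}\le\tfrac12,
\end{equation}
where the last inequality holds for a choice of $L$ independent of $\epsilon$. The function $\chi_LW$ vanishes with its derivative at $0$ and $L+1$. Let $v$ be its $(L+1)$-periodic extension from $[0,L+1]$. As $\mathcal E_\eta$ is translation invariant, \eqref{eq:period} applies on every period. With item 2) of Proposition~\ref{prop:wp}, this gives \eqref{eq:ES} with constants independent of $\epsilon$.

\medskip
\emph{2) implies 1).} We first prove that $\rho_q(A)<1$, using the errors to separate paths, an idea found in \cite{CN}. Fix $b\ge8$ with $2nKe^{-\gamma b}<1$, and consider only the finitely many words of length at most $1+2b/\tau_*$. Let $\delta(t)=v(t)+c\cos\omega t$ with $c\in[-\eta,\eta]^N$. As $\epsilon\to0$, uniformly in $c$, we have $g_w(t)\to t-\tau_w$, $g_w'\to1$, and
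\begin{equation}\label{eq:dc}
\partial_{c_k}g_w(t)\to-\Re\bigl(e^{i\omega t}H_{w,k}\bigr),\qquad\partial_{c_k}g_w^{-1}(s)\to\Re\bigl(e^{i\omega(s+\tau_w)}H_{w,k}\bigr),
\end{equation}
where $H_{w,k}$ is the sum of $e^{-i\omega\tau_u}$ over the words $u$ such that $uk$ is a prefix of $w$. If $w\ne w'$, the first position where they differ provides a $k$ for which $H_{w,k}-H_{w',k}$ is a nonzero exponential sum in $\omega$. Fix $\omega\in(0,1]$ at which none of these sums vanishes.

Suppose that $p\ge2$. For almost every $t\in(b-2,b)$ and then for small $\epsilon$, each difference $g_w(t)-g_{w'}(t)$ with $w\ne w'$ is strictly monotone in some $c_k$. We can thus choose $c$ so that the points $g_w(t)$ are distinct. We also take $t$ different from all $\tau_w$. Let $\mathcal P$ be the set of words with $\tau_w>t$ that have no proper prefix with this property. For small $\epsilon$, a short interval $J$ around $t$ lies in $D_w(b,0)$ for $w\in\mathcal P$, meets no other $D_w(b,0)$, and has disjoint images $g_w(J)$. Given vectors $y_w$, let $f=y_w$ on $g_w(J)$ for $w\in\mathcal P$, and $f=0$ elsewhere. Then $T(b,0)f=\sum_{\mathcal P}A_wy_w$ on $J$, so
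\[
\Bigl|\sum_{w\in\mathcal P}A_wy_w\Bigr|\le2Ke^{-\gamma b}\|(y_w)\|_{\ell^p}.
\]
By duality, applied to each of the $n$ rows,
\begin{equation}\label{eq:code}
\Bigl(\sum_{w\in\mathcal P}\|A_w\|^q\Bigr)^{1/q}\le2nKe^{-\gamma b}<1.
\end{equation}

Suppose that $p<2$. For almost every $s\in(-\tau_*,0)$ and small $\epsilon$, we can make the points $g_w^{-1}(s)$ distinct: this is automatic when $\tau_w\ne\tau_{w'}$, and follows from \eqref{eq:dc} otherwise. Let $\mathcal P$ now be the set of words with $s+\tau_w>b-2$ that have no proper suffix with this property. For a short interval $J$ around $s$ and $w\in\mathcal P$, we have $T(b,0)(y\one_J)=A_wy$ on $g_w^{-1}(J)$. Letting $y$ run over the canonical basis gives \eqref{eq:code} again.

In both cases, every word is a concatenation of elements of $\mathcal P$ and of one word of bounded length. Hence \eqref{eq:code} makes the sum of $\|A_w\|^q$ over all words finite, and $\rho_q(A)<1$. If $p<\infty$, then \eqref{eq:ES} passes to the strong limit $\epsilon\to0$, so \eqref{sys} is exponentially stable. If $p=\infty$, this follows from $\rho_1(A)<1$, as at the start of the proof.

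Finally, let $n=1$ and allow only $\omega=0$. Then $H_{w,k}$ counts the occurrences of $k$ in $w$, and we can separate any two words that are not rearrangements of each other. Rearrangements have the same coefficient $A_w$. For $p\ge2$, the function $f$ is therefore well defined for the extremal choice $y_w=\operatorname{sgn}(A_w)|A_w|^{q-1}$. For $p<2$, overlapping contributions have the same sign and can only increase the norm. So \eqref{eq:code} still holds.
\end{proof}

\begin{remark}
Regular solutions also decay in the supremum norm. If the initial state is in $W^{1,p}$ and is compatible with the equation, then $x'$ solves \eqref{sys:tv} with $A_k$ replaced by $(1-\delta_k')A_k$. As the period is independent of $\epsilon$, this changes the operator in \eqref{eq:period} by $O(\epsilon)$. For small $\epsilon$, the state thus decays exponentially in $W^{1,p}$.
\end{remark}

\subsection{Distributed delays}

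A \emph{discretization of mesh $h$} of \eqref{sys:measure} is an equation \eqref{sys} with $A_k=\mu(E_k)$, where $E_1,\dots,E_N$ is a Borel partition of $[-1,0]$ and $|\theta+\tau_k|\le h$ on $E_k$. These are the perturbations of \cite{GCM} for which $\varphi$ has finite range in $[-1,0)$. Let $\mu_a$ and $\mu_c$ be the atomic and atomless parts of $\mu$. We define $\rho_q(\mu_a)$ as above from the countable family of matrices $\mu(\{\theta\})$. It is zero if $\mu$ has no atoms.

\begin{theorem}\label{thm:distributed}
Let $1<p<\infty$ and $q=\min(p,p')$. Assume that \eqref{sys:measure} is exponentially stable and that one of the following holds.
\begin{enumerate}
\item The measure $\mu$ has no atoms.
\item The measure $\mu_c$ is absolutely continuous, $\mu(\{0\})=0$, and $\rho_q(\mu_a)<1$.
\end{enumerate}
Then \eqref{sys:measure} has discretizations of arbitrarily small mesh that are vibrationally strongly stable in $L^p$.
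\end{theorem}

\begin{proof}
Let $\hat\mu(s)=\int e^{s\theta}\diff\mu(\theta)$ and $\Delta(s)=\I-\hat\mu(s)$. We first recall why $\Delta^{-1}$ is bounded on $\Re s\ge0$. Since $\mu(\{0\})=0$, only bounded $\Re s$ matters. The function $e^{st}y$ solves \eqref{sys:measure} up to the forcing term $e^{st}\Delta(s)y$. Because $\mu$ has small variation near $0$, a correction of size $2|\Delta(s)y|$ supported near $0$ makes its initial state compatible. Comparing it on $[0,b]$ with the resulting solution gives $|y|\le|e^{sb}y|\le Ke^{-\gamma b}|y|+C_b|\Delta(s)y|$, and it suffices to take $b$ large.

We next build stable discretizations with delays $l/Q$, for a large integer $Q$. The weights are those of the backward Euler convolution quadrature \cite{Lubich}. For $\theta<0$, the Poisson law $\pi_\theta$ of mean $Q|\theta|$ satisfies
\[
\sum_{l\ge0}\pi_\theta(l)e^{-sl/Q}=e^{s_Q\theta},\qquad s_Q=Q(1-e^{-s/Q}).
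\]
Move to $l=\lceil Q|\theta|\rceil$ the mass of $l=0$ and of all $l$ with $|l/Q+\theta|>Q^{-1/3}$, and call the result $\tilde\pi_\theta$. By Chebyshev's inequality, the mass moved is at most $e^{Q\theta}+Q^{-1/3}$.

The Dvoretzky--Wald--Wolfowitz theorem \cite{DWW} states that, given finitely many finite atomless measures and a finite measurable partition of unity, some partition into sets has the same integrals for all these measures. We apply it on each interval of a grid of step $1/Q$, with the indices $l$ used there. This gives a Borel map $\theta\mapsto l(\theta)\ge1$ such that
\[
|l(\theta)/Q+\theta|\le2Q^{-1/3},\qquad\mu_c(\{\theta:l(\theta)=l\})=\int\tilde\pi_\theta(l)\,\diff\mu_c(\theta).
\]
At each atom, redefine $l(\theta)$ as a positive integer nearest to $Q|\theta|$. By Dirichlet's theorem and a diagonal argument, we may let $Q\to\infty$ along a sequence such that $\operatorname{dist}(Q\theta,\mathbb Z)\to0$ for every atom $\theta$. Dominated convergence then gives
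\begin{equation}\label{eq:symbol}
\I-\int e^{-sl(\theta)/Q}\diff\mu(\theta)=\I-\hat\mu_a(s)-\hat\mu_c(s_Q)+o(1),
\end{equation}
uniformly for $\Re s\ge0$ and $|\Im s|\le\pi Q$. On this half-strip, $\Re s_Q\ge0$ and $|s_Q|\ge c_0\min(|s|,Q)$ for some $c_0>0$, and $s_Q\to s$ locally uniformly.

In case 1), \eqref{eq:symbol} equals $\Delta(s_Q)+o(1)$. In case 2), it equals $\Delta(s)+o(1)$, by the Riemann--Lebesgue lemma. For large $Q$, its determinant is thus a polynomial in $e^{-s/Q}$ without zeros in the closed unit disk, and the discretization is exponentially stable. Multiplying all delays by a common factor $1-o(1)$ brings them into $(0,1)$ and preserves stability.

Finally, let $\mu^{(l)}$ be the measure $\diff\mu(\theta_1)\cdots\diff\mu(\theta_l)$. Fix $l$ such that the sum of $\|\mu^{(l)}(\{z\})\|^q$ over its atoms $z$ is less than one. The matrices $A_w$ with $|w|=l$ are the $\mu^{(l)}$-measures of the cells of a partition whose mesh tends to zero. Since $q>1$, the contribution of the atomless part tends to zero in $\ell^q$, and $\sum_{|w|=l}\|A_w\|^q$ tends to the sum over the atoms. Hence $\rho_q(A)<1$ for large $Q$, and Theorem~\ref{thm:main} applies.
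\end{proof}

\section{Proof of the high-frequency estimate}\label{sec:hf}

This section proves Proposition~\ref{prop:hf}. We cut $[a,b]$ into long \emph{windows} separated by short \emph{buffers}. At frequencies of order $\xi$, each window contracts all but about $\xi^{1-\kappa}$ directions, and the buffers mix directions at random. Meeting the exceptional directions of many windows is then so unlikely that it can be excluded for all errors at once.

Since $T(b,a)$ depends only on $\chi|_{[a,b]}$, we may assume that $\inf_\R\chi>0$. Until Section~\ref{sec:end}, the error $\zeta$ is fixed. Constants $C$ may depend on $A$, $\tau$, $p$, $\chi$, $a$, and $b$, but not on $\zeta$, on the realization, or on the frequency. The constants $K_i$, $\lambda$, $m$, $\kappa$, and $D$ depend only on $A$, $\tau$, and $p$.

\subsection{Nonconcentration}

Extend $w\mapsto g_w$ and $w\mapsto U_w$ to the free group $\mathbb F$ on the $N$ letters, so that $U_{ww'}=U_wU_{w'}$.

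\begin{lemma}\label{lem:nonconc}
If $w\in\mathbb F$ is nontrivial and has reduced length at most $R$, $J$ is an interval of length one, and $0<u\le1$, then
\[
\E\bigl|\{t\in J:|g_w(t)-t|\le u\}\bigr|\le C\,2^{20R}u^{1/2}.
\]
\end{lemma}

\begin{proof}
For $u>0$, let $\Psi_R(u)$ be the supremum of the left-hand side over $w$ and $J$. Put $\alpha_R=\frac12+\frac1{2R}$ and $R^-=\lfloor3R/4\rfloor$. We prove by induction that
\begin{equation}\label{eq:induction}
\Psi_R(u)\le C_Ru^{\alpha_R},\quad\text{with }C_1=C\text{ and }C_R=CR^58^RC_{R^-}\text{ for }R\ge2.
\end{equation}
This implies the lemma, since $CR^58^R2^{15R}\le2^{20R}$ for large $R$.

Let $\mathfrak m$ be the product of the Lebesgue measure on $J$ and the probability. Write $w$ in reduced form, of length $l\le R$, and let $t=t_0,t_1,\dots,t_l=g_w(t)$ be the trajectory of $t$. The \emph{site} of step $i$ is $t_{i-1}$ if the step applies some $g_k$, and $t_i$ if it applies some $g_k^{-1}$. In both cases it is the point where $g_k$ is evaluated. Let step $\lceil l/2\rceil$ apply $g_k^{\pm1}$ and have site $s$. Let $d$ be the distance from $s$ to the sites of the other steps that apply $g_k^{\pm1}$, with $d=\infty$ if there are none.

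Since $w$ is reduced, each of these other sites has an index different from that of $s$, and the two indices are not $0$ and $l$. They therefore differ by at most $\min(l-1,l/2+1)\le3l/4$. So $d\le y$ means that one of at most $R$ nontrivial subwords of length at most $R^-$ moves some $t_i$ by at most $y$. The map $t\mapsto t_i$ has derivative at least $2^{-R}$ and sends $J$ into a deterministic interval of length $4R$. Hence, for $R\ge2$,
\begin{equation}\label{eq:d}
\mathfrak m(d\le y)\le4R^22^R\,\Psi_{R^-}(y).
\end{equation}
In particular, $d>0$ almost everywhere. Split the event $|g_w(t)-t|\le u$ into the event $F_1$ where $d>8\ell_1$ and the events $F_r$, $r\ge2$, where $8\ell_r<d\le16\ell_r$. We claim that
\begin{equation}\label{eq:resample}
\mathfrak m(F_1)\le C4^Ru,\qquad\mathfrak m(F_r)\le C4^R\frac{u}{\sigma_r}\,\mathfrak m(d\le17\ell_r)\quad(r\ge2).
\end{equation}

Fix $t$, $r$, $\nu$, and all variables except $X=X_{k,r,\nu}$. Divide $[-1,1]$ into intervals $V$ of length $2^{-R-3}$. By \eqref{eq:g}, each $t_i$ moves by at most $\ell_r/4$ as $X$ ranges over $V$. Suppose that, for some $X\in V$, the event $F_r$ holds with $|s-\nu\ell_r|\le\ell_r/2$. Then, for all $X\in V$:
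\begin{itemize}
\item $|s-\nu\ell_r|\le3\ell_r/4$, so the bump of $X$ equals $1$ at $s$;
\item the sites of the other steps applying $g_k^{\pm1}$ are outside the support of this bump;
\item $d\le17\ell_r$, if $r\ge2$.
\end{itemize}
By the first two points and the chain rule, $|\partial_Xg_w(t)|\ge2^{-R}\sigma_r\inf\chi$ on $V$. Thus $|g_w(t)-t|\le u$ on a proportion at most $C4^Ru/\sigma_r$ of $V$. Sum over these intervals $V$, integrate over $t$ and the other variables, and sum over $\nu$. At most two values of $\nu$ satisfy $|s-\nu\ell_r|\le3\ell_r/4$, so we obtain \eqref{eq:resample}.

For $R=1$, only $F_1$ occurs and \eqref{eq:induction} follows. For $R\ge2$, combine \eqref{eq:resample} with the trivial bounds $\mathfrak m(F_1)\le1$ and $\mathfrak m(F_r)\le\mathfrak m(d\le17\ell_r)$. Using $\min(1,u/\ell_r)\le(u/\ell_r)^{\alpha_R}$, \eqref{eq:d}, and the induction hypothesis, we find
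\[
\sum_{r\ge1}\mathfrak m(F_r)\le CR^28^RC_{R^-}u^{\alpha_R}\sum_{r\ge1}r^2\,2^{-r(\alpha_{R^-}-\alpha_R)}.
\]
As $\alpha_{R^-}-\alpha_R\ge1/(6R)$, the last sum is $O(R^3)$.
\end{proof}

\subsection{Exceptional directions of a window}

Let $K_0$ bound $T(a'+5,a')$ on all Lebesgue spaces, for all $a'$ and all admissible $\delta$. Put $\lambda=1/(4K_0+4)$ and $\beta_w=\|A_w\|^{q/2}(1-\epsilon_0)^{-|w|}$. Since $\rho_q(A)<(1-\epsilon_0)^2$, we can fix $m\ge8$ such that
\begin{equation}\label{eq:m}
\sum_{l\ge m/2}(l+1)\Bigl(\sum_{|w|=l}\beta_w^2\Bigr)^{1/2}\le\frac\lambda2.
\end{equation}
Let $\mathcal W$ be the set of words with $m/2\le|w|\le R_m$, where $R_m=\lfloor1+2m/\tau_*\rfloor$. It contains all words that contribute to $T(a'+m,a')$. In view of interpolation, we allow any coefficients in the compact set
\[
\mathcal K=\bigl\{(G_w)_{w\in\mathcal W}:G_w\in\mathbb C^{n\times n},\ \|G_w\|\le\|A_w\|^{q/2}\bigr\}.
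\]
The operator of the window $[a',a'+m]$ with coefficients $G$ is
\[
M(G)=\sum_{w\in\mathcal W}G_w\one_{D_w(a'+m,a')}U_w.
\]
For $G\in\mathcal K$, we have $\|M(G)\|_2\le K_1$, where $K_1=\lambda+\sum_{\mathcal W}\beta_w$. Let $\Pi(\xi)$ be the Fourier projection of $L^2$ onto the frequencies in $[-\xi,\xi]$.

\begin{lemma}\label{lem:rank}
There is $\kappa>0$ with the following property. Fix $G\in\mathcal K$, let $M=M(G)$, and let $E$ be the spectral projection of $M^*M$ on $(\lambda^2,\infty)$. Then $\E\|E\,\Pi(\xi)\|_{\hs}^2\le C\xi^{1-\kappa}$ for $\xi\ge2$.
\end{lemma}

\begin{proof}
Let $f_{y,i}=\one_{[y,y+1/\xi]}e_i$, where $(e_i)$ is the canonical basis. The positive operator $\xi^2\sum_i\int\langle\cdot,f_{y,i}\rangle f_{y,i}\,\diff y$ is the convolution with $\xi(1-\xi|t|)_+$, whose Fourier multiplier is at least $1/2$ on $[-\xi,\xi]$. Also $E\le\lambda^{-2l}(M^*M)^l$ for every $l\ge1$. Hence
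\[
\|E\,\Pi(\xi)\|_{\hs}^2\le2\lambda^{-2l}\xi^2\sum_{i=1}^n\int_\R\langle(M^*M)^lf_{y,i},f_{y,i}\rangle\,\diff y.
\]
Expand $(M^*M)^l$ as a sum over $(w_1,\dots,w_{2l})\in\mathcal W^{2l}$. Each term has the form $hU_w$, where $w=w_1^{-1}w_2\cdots w_{2l-1}^{-1}w_{2l}$ and $h$ is a matrix-valued function supported in $I_{a'}$ and bounded by $\beta_{w_1}\cdots\beta_{w_{2l}}$. Moreover,
\[
\xi^2\int_\R|\langle hU_wf_{y,i},f_{y,i}\rangle|\,\diff y\le\xi\,\|h\|_\infty\bigl|\{t\in I_{a'}:|g_w(t)-t|\le1/\xi\}\bigr|.
\]

Haagerup's inequality \cite{Haagerup} states that convolution on $\ell^2(\mathbb F)$ by a function supported on the elements of reduced length $R$ has norm at most $R+1$ times the $\ell^2$ norm of that function. By \eqref{eq:m}, the convolution $\Lambda$ by $\beta\one_{\mathcal W}$ has norm at most $\lambda/2$. The sum of $\beta_{w_1}\cdots\beta_{w_{2l}}$ over the tuples with trivial $w$ is a diagonal entry of $(\Lambda^*\Lambda)^l$, so it is at most $(\lambda/2)^{2l}$. Applying Lemma~\ref{lem:nonconc} to the other tuples, we get
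\[
\E\|E\,\Pi(\xi)\|_{\hs}^2\le C\xi\bigl(4^{-l}+K_2^l\xi^{-1/2}\bigr),\qquad K_2=(2^{20R_m}K_1/\lambda)^2.
\]
Take $l=\lceil\log\xi/(4\log K_2)\rceil$ and $\kappa=\log4/(4\log K_2)\le1/4$.
\end{proof}

\subsection{Mixing in a buffer}

Set $\xi_j=2^{j^2}$, $\Pi_j=\Pi(\xi_j)$, $\Gamma_j=\Pi_j-\Pi_{j-1}$, and $P_j=\Pi_{j+1}-\Pi_{j-2}$.

\begin{lemma}\label{lem:band}
Let $Y$ be a sum of boundedly many operators $G\one_JU_w$, with $G$ a bounded matrix, $J$ an interval, and $w$ a word of bounded length. Then
\[
\|(\I-\Pi_{j+1})Y\Pi_j\|_2+\|\Pi_jY(\I-\Pi_{j+1})\|_2\le C/j^2,
\]
where $C$ also depends on these bounds. In particular, $\|(\I-P_j)Y\Gamma_j\|_2\le C/j^2$.
\end{lemma}

\begin{proof}
Each term of $Y$ or $Y^*$ maps $f$ to $F=h\one_J\,(f\circ g)$, where $J$ is an interval, $g$ is bi-Lipschitz, and $h$ is bounded and has the modulus of continuity in \eqref{eq:modulus}. If $f=\Pi_jf$ and $\|f\|_2=1$, then $\|f\|_\infty\le\xi_j^{1/2}$ and $\|f'\|_2\le\xi_j$. For $|y|\le1/\xi_{j+1}$, it follows that
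\[
\|F(\cdot+y)-F\|_2\le C\bigl(j^{-2}+(\xi_j|y|)^{1/2}+\xi_j|y|\bigr)\le C/j^2.
\]
Averaging the square over such $y$ and using Plancherel's theorem gives $\|(\I-\Pi_{j+1})F\|_2\le C/j^2$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $B=T(a'+5,a')$, and let $\E'$ denote integration over the variables whose bump meets $(a'+1,a'+3]$. For each $j\ge5$, there is a random operator $\widetilde B$, depending only on the variables whose bump meets $[a',a'+5]$, such that $\|(B-\widetilde B)P_j\|_2\le C/j^2$ and
\begin{equation}\label{eq:mix}
\E'\|F_1\widetilde BF_2\|_{\hs}^2\le C\xi_{j-4}^{-1}\|F_1\|_{\hs}^2\|F_2\|_{\hs}^2
\end{equation}
whenever $F_1$ and $F_2$ do not depend on the integrated variables.
\end{lemma}

\begin{proof}
Partition $(a'+1,a'+3]$ into finitely many intervals $J$ of length at most $\tau_*/8$. Writing \eqref{sys:tv} on each of them gives
\[
B=\sum_{J,k}Y_JA_k\one_JU_kZ_J,\qquad Y_J=T(a'+5,a'+3)\one_J,\quad Z_J=T(\sup J-\tau_*/2,a').
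\]
The operator $Z_J$ involves $\delta$ only before time $\sup J-\tau_*/2$. The operator $Y_J$ involves it only after time $\inf J+\tau_*/2$, because a state supported in $J$ has no effect earlier. Bumps have supports of length at most $\tau_*/8$. So $Y_J$ and $Z_J$ do not depend on the variables whose bump meets $J$.

Let $r=(j-4)^2$, and let $\E_r$ denote integration over the variables of level $r$. Define $\widetilde B$ by replacing $U_k$ with $\widetilde U_k=U_k-\E_rU_k$ in the above sum, leaving $Y_J$ and $Z_J$ unchanged. Let $\Omega_\nu=[(\nu-\frac12)\ell_r,(\nu+\frac12)\ell_r)$.

Suppose that $\Pi_{j-3}f=0$, so that $f=F'$ with $\|F\|_2\le\|f\|_2/\xi_{j-3}$. For $t\in\Omega_\nu$, the average of $f(g_k(t))$ over $X_{k,r,\nu}$ is
\[
\frac{F(g_k^-(t))-F(g_k^+(t))}{2\chi(t)\sigma_r},
\]
where $g_k^\pm$ is $g_k$ with $X_{k,r,\nu}=\pm1$. The sets $g_k^\pm(\Omega_\nu)$ lie in the $2\ell_r$-neighborhood of $g_k^0(\Omega_\nu)$, where $g_k^0$ is $g_k$ with level $r$ removed, and these neighborhoods have bounded overlap. By Jensen's inequality,
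\[
\|(\E_rU_k)(\I-\Pi_{j-3})\|_2\le\frac C{\sigma_r\xi_{j-3}}\le Cj^44^{-j}.
\]
Since $\|\Pi_{j-3}Z_JP_j\|_2\le C/j^2$ by Lemma~\ref{lem:band}, the first assertion follows.

For fixed $f_1,f_2\in L^2$, split $\langle\one_J\widetilde U_kf_2,f_1\rangle$ into integrals over the sets $\Omega_\nu\cap J$. Given the other levels, these integrals are centered, and two of them are independent when their indices differ by more than two. Therefore
\[
\E_r|\langle\one_J\widetilde U_kf_2,f_1\rangle|^2\le5\sum_\nu\|\one_{\Omega_\nu}f_1\|_2^2\int_{\Omega_\nu\cap J}\E_r|f_2(g_k(t))|^2\diff t.
\]
For each $t\in J$, some bump of level $1$ equals $1$ at $t$. Integrating $|f_2(g_k(t))|^2$ over its variable gives at most $C\|f_2\|_2^2$. After integration over all variables whose bump meets $J$, the bound thus becomes $C\ell_r\|f_1\|_2^2\|f_2\|_2^2$. Apply this to $A_k^{\mathsf T}Y_J^*f_1$ and $Z_Jf_2$, and sum over $J$ and $k$. We get
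\[
\E'|\langle\widetilde Bf_2,f_1\rangle|^2\le C\xi_{j-4}^{-1}\|f_1\|_2^2\|f_2\|_2^2.
\]
Summing over the matrix entries of $F_1\widetilde BF_2$ in an orthonormal basis gives \eqref{eq:mix}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hf}}\label{sec:end}

By item 2) of Proposition~\ref{prop:wp}, it suffices to treat $b-a=L(m+5)$, with $L\ge1$ an integer, and to obtain a bound $K_*2^{-L}$. Cut $[a,b]$ into $L$ blocks, each made of a buffer of length $5$ followed by a window of length $m$. Let $B_i$ and $M_i(G)$ be their operators, and set
\[
\mathcal T(G)=M_L(G)B_L\cdots M_1(G)B_1.
\]
This equals $T(b,a)$ when $G_w=A_w$.

\medskip
\emph{Step 1: one frequency band and one error.} Fix $G\in\mathcal K$, $\zeta$, and a large $j$. Lemma~\ref{lem:band} applies to all partial products, so we can insert $P_j$ between the factors, from left to right. With Lemma~\ref{lem:mix}, this gives
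\[
\mathcal T(G)\Gamma_j=(M_LP_j\widetilde B_LP_j)\cdots(M_1P_j\widetilde B_1P_j)\Gamma_j+O(j^{-2})
\]
in operator norm, and $\|\widetilde B_iP_j\|_2\le K_0+1$. Let $E_i$ be the projection of Lemma~\ref{lem:rank} for $M_i$, so that $\|M_i(\I-E_i)\|_2\le\lambda$. Expand the product as a sum of terms $\mathcal T_\Sigma$, $\Sigma\subset\{1,\dots,L\}$, in which $M_i$ is replaced by $M_iE_i$ for $i\in\Sigma$ and by $M_i(\I-E_i)$ otherwise. Let $D=\lceil(2N+7)/\kappa\rceil$.

If $\Sigma$ has fewer than $D$ elements, then $\|\mathcal T_\Sigma\|_2\le(K_1/\lambda)^D4^{-L}$. These terms contribute at most $(K_1/\lambda)^D2^{-L}$ in total.

Suppose that $\Sigma$ has $s\ge D$ elements, the smallest being $i_1$. The product of the first $i_1$ blocks has Hilbert--Schmidt norm at most $C\|E_{i_1}P_j\|_{\hs}$. For each later $i\in\Sigma$, starting from the largest, apply \eqref{eq:mix} with $F_1=E_iP_j$ and with $F_2$ equal to $P_j$ times the product of the first $i-1$ blocks. This is allowed because the variables integrated in buffer $i$ affect no window and no other buffer. The $E_i$ are mutually independent, so Lemma~\ref{lem:rank} yields
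\[
\E\|\mathcal T_\Sigma\|_{\hs}^2\le C\xi_{j-4}^{1-s}\prod_{i\in\Sigma}\E\|E_iP_j\|_{\hs}^2\le C\xi_{j-4}^{1-s}\,\xi_{j+1}^{(1-\kappa)s}\le C\xi_j^{2-\kappa D}.
\]
The last step uses $s\le L$ and $\xi_{j+O(1)}=\xi_j^{1+o(1)}$. By Markov's inequality, with $K_3=(K_1/\lambda)^D+1$, we have for large $j$, uniformly in $\zeta$,
\begin{equation}\label{eq:prob}
\mathbb P\bigl(\|\mathcal T(G)\Gamma_j\|_2>K_32^{-L}\bigr)\le C\xi_j^{-2N-5}.
\end{equation}

\emph{Step 2: all errors and all high frequencies.} If the parameters $(c,\omega,\phi)$ of $\zeta$ change by at most $y$, then the maps and the endpoints of the intervals in $\mathcal T(G)$ move by $O(y)$ on $[a-2,b]$. A unit vector $f=\Pi_jf$ satisfies $\|f\|_\infty\le\xi_j^{1/2}$ and $\|f'\|_\infty\le\xi_j^{3/2}$. So $\mathcal T(G)\Gamma_j$ changes by $O((\xi_jy)^{1/2}+\xi_j^{3/2}y)$, which tends to zero for $y=\xi_j^{-2}$. A net of this mesh has $O(\xi_j^{2N+4})$ points. By \eqref{eq:prob} and the Borel--Cantelli lemma, almost surely
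\[
\limsup_{j\to\infty}\ \sup_{\zeta\in\mathcal E_{\epsilon_1}}\|\mathcal T(G)\Gamma_j\|_2\le K_32^{-L}.
\]
The $P_j$ with $j$ in a given class modulo $3$ are mutually orthogonal. By Lemma~\ref{lem:band},
\[
\|\mathcal T(G)(\I-\Pi_{j_0})\|_2\le3\sup_{j>j_0}\|\mathcal T(G)\Gamma_j\|_2+C/j_0.
\]
The operator $\mathcal T(G)$ is Lipschitz in $G\in\mathcal K$, uniformly in $\zeta$ and in the realization. Using a finite net of $\mathcal K$, we conclude that almost surely there is $j_0$ such that
\begin{equation}\label{eq:L2}
\|\mathcal T(G)(\I-\Pi_{j_0})\|_2\le4K_32^{-L}\quad\text{for all }G\in\mathcal K\text{ and }\zeta\in\mathcal E_{\epsilon_1}.
\end{equation}

\emph{Step 3: interpolation.} Let $S_0$ be the convolution with the de la Vall\'ee Poussin kernel whose multiplier equals $1$ on $[-\xi_{j_0},\xi_{j_0}]$. This kernel has $L^1$ norm at most $3$, and its multiplier takes values in $[0,1]$. For $0\le\Re z\le1$, set
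\[
G_w(z)=\|A_w\|^{q(1-z/2)-1}A_w,
\]
with $G_w(z)=0$ if $A_w=0$, and consider the bounded analytic family $\mathcal T(G(z))(\I-S_0)$.

If $\Re z=1$, then $G(z)\in\mathcal K$, and the $L^2$ norm of this operator is at most $4K_32^{-L}$ by \eqref{eq:L2}. If $\Re z=0$, then $\|G_w(z)\|=\|A_w\|^q$. By \eqref{eq:m}, each window then has norm at most $\sum_{\mathcal W}\beta_w^2\le\lambda$ on $L^1$ and on $L^\infty$, so the operator has norm at most $4(\lambda K_0)^L\le4K_32^{-L}$ on these spaces. Apply Stein's interpolation theorem \cite{Stein} at $z=2-2/q$, where $G_w(z)=A_w$, using $L^\infty$ if $p\ge2$ and $L^1$ otherwise. It gives
\[
\|T(b,a)(\I-S_0)\|_p\le4K_32^{-L}.
\]
Since $T(b,a)=T(b,a)\one_{I_a}$, we may replace $S_0$ with the compact operator $S=\one_{I_a}S_0$. \qed

\section{Illustrations}\label{sec:ex}

\subsection{A distributed delay}

The equation $x(t)=-2\int_{-1}^0x(t+\theta)\,\diff\theta$ is used in \cite{GCM} to exhibit stability without strong stability. The rectangle rule turns it into
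\begin{equation}\label{eq:rect}
x(t)=-\frac2N\sum_{k=1}^Nx(t-k/N).
\end{equation}
For $N\ge3$, this equation is exponentially stable. Indeed,
\[
(1-z)\Bigl(1+\frac2N\sum_{k=1}^Nz^k\Bigr)=1-\Bigl(1-\frac2N\Bigr)z-\frac2Nz^{N+1}
\]
vanishes in the closed unit disk only at $z=1$, where the second factor on the left equals $3$. Since $\sum_k|A_k|=2$, arbitrarily small constant errors destabilize \eqref{eq:rect} in every $L^p$, for every $N$. On the other hand, $\rho_q(A)=2^qN^{1-q}$. By Theorem~\ref{thm:main}, \eqref{eq:rect} is vibrationally strongly stable in $L^p$ if and only if
\[
N>2^{\max(p,p')}.
\]
In $L^2$, five delays suffice and four do not. The threshold tends to infinity as $p\to\infty$.

\subsection{The role of sinusoidal errors}

For matrices and constant errors only, condition 1) of Theorem~\ref{thm:main} is sufficient but not necessary. Take
\[
A_1=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix}.
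\]
Then $(z_1A_1+z_2A_2)^3=0$, so solutions vanish in finite time for all constant delays. However, $A_1A_2$ has the eigenvalue $1$, so $\rho_q(A)\ge1$ for every $q$. The stability of this equation rests on cancellations between paths, which sinusoidal errors destroy.

\section{Conclusions}\label{sec:concl}

We have characterized the equations \eqref{sys} that arbitrarily small periodic vibrations of the delays make uniformly robust, in $L^p$, to small constant and sinusoidal errors. For scalar equations and $p\in\{1,\infty\}$, the answer is Melvin's condition, and vibrations bring nothing. For $1<p<\infty$, the condition is weaker, and the total variation of an atomless kernel is no obstruction to a robust discretization.

Several questions remain open. Our vibrations are only $C^1$ and are not explicit, and we have no lower bound for the tolerance $\eta$. The proof uses that the errors depend on finitely many parameters, so it says nothing about arbitrary time-varying errors. Finally, Theorem~\ref{thm:distributed} does not cover measures that have both atoms and a singular continuous part.

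\end{document}
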